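\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\title{The Worst Case of the Kovac--Smith Algorithm\\ for Regression on a Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\maketitle

\begin{abstract}
Kovac and Smith compute the total variation regression estimate on a graph with an active set algorithm, and state a bound of $O(n^{5/2})$ operations for an image with $n$ pixels.
Their algorithm leaves a choice open: when several edges could attach a region, any one of them may be used.
We determine the worst case over this choice, for unit weights, a global smoothing parameter and data in general position.
On images it is $n^{\Theta(\log n/\log\log n)}$ steps.
Thus the stated bound fails and no polynomial can replace it, yet the algorithm is never exponential in this setting.
The upper bound holds on all planar graphs, and a bound of $n^{O(\log n)}$ holds on all graphs.

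Under the same assumptions, a rule adapted from Goldfarb and Hao makes the algorithm polynomial.
A further example shows that no rule can bring the cost of the dyadic implementation below order $n^{5/2}$.
\end{abstract}

\section{Introduction}
Suppose that there is an observation $y_i$ at each vertex of a graph $(\mathcal{V},\mathcal{E})$ with $n$ vertices and $m$ edges.
Total variation regression estimates the signal by the minimizer of
\begin{displaymath}
Q(f) = \frac{1}{2}\sum_{i\in\mathcal{V}} (f_i-y_i)^2 + \lambda \sum_{(i,j)\in\mathcal{E}} |f_j-f_i| .
\end{displaymath}
The main example is an \emph{image}: an $\eta\times\eta$ array of pixels, with edges between horizontal and vertical neighbours.
We use unit weights and one smoothing parameter $\lambda>0$ throughout.

Kovac and Smith (2009) minimize $Q$ by inserting the edges one at a time.
Each region of constant value is stored as a tree of active edges, and these trees are split and joined while a new edge draws two regions together.
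They argue that an edge which leaves the active set cannot return during the same insertion.
Together with a dyadic order of insertion, this leads them to a bound of $O(n^{5/2})$ operations for images.

An edge can return, however.
A branch that is split off may be attached again at once by another edge, and it then hangs from a different vertex.
Often several edges could make the attachment, and the algorithm does not say which to take.
In this article we find how much that freedom can cost.
For images with data in general position, the largest possible number of steps is $n^{\Theta(\log n/\log\log n)}$.

\subsection{A motivating example}
The question reduces to a game on a graph with a root $o$ and a number at every other vertex.
We hold a spanning tree.
In one move we cut a branch off from the root and reattach it by any edge.
The means of the successive branches must increase, and we wish to make as many moves as possible.

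Take the cycle $o,v_1,v_2,v_3,v_4$, with numbers $20,3,1,8$, and start from the tree that omits $v_3v_4$.
We can move the branches
\begin{displaymath}
\{v_3\},\quad \{v_2,v_3\},\quad \{v_2\},\quad \{v_2,v_3,v_4\},\quad \{v_3,v_4\},
\end{displaymath}
whose means are $1,2,3,4,4.5$.
The second is reattached by $v_3v_4$ and the fourth by $v_1v_2$.
The other three are cut off at $v_2v_3$ and put back in the same place.
In an image, $v_2$ and $v_3$ become groups of pixels joined by two edges, which take turns in the active set.
Our lower bound replaces the edge $v_2v_3$ by a whole game, which is played many times over.

\subsection{Review of existing results}
The minimization problem itself can be solved in polynomial time by parametric maximum flow (Hochbaum 2001; Chambolle and Darbon 2009).
Our results concern the active set algorithm, for which we know of no earlier lower bound.

Exponential examples are known for the Lasso path with a general design (Mairal and Yu 2012) and for the network simplex method (Zadeh 1973; Disser and Skutella 2013).
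We take from Zadeh the idea of driving flow back and forth through nested networks.
His inner vertices only pass the flow on.
Here every vertex absorbs flow at the same rate, and we show that this excludes exponential behaviour for generic data.

Growth of order $n^{\Theta(\log n)}$ occurs for parametric shortest paths (Gusfield 1980; Carstensen 1983), where planarity makes no difference to the order of the exponent (Gajjar and Radhakrishnan 2019).
Those constructions replay a small instance in many short windows, and so does ours.
Our upper bound borrows two tools: the contraction of edges with large flow (Orlin 1993), and a weak form of a lemma of Goemans on subset sums (see Radzik 1998).
The polynomial rule and its analysis are adapted from Goldfarb and Hao (1990).

\section{Optimization Algorithm}
We rescale so that $\lambda=1$.
The data are \emph{generic}, or in general position, if $1,y_1,\ldots,y_n$ are linearly independent over the rationals.
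This has probability one when the noise has a joint density.

\subsection{Flows and events}
We describe the algorithm in terms of flows $\xi_{ij}=-\xi_{ji}$ from $i$ to $j$.
Edges that have not been inserted carry no flow, and
\begin{equation}
\label{eq:flow}
f_j = y_j+\sum_i \xi_{ij}.
\end{equation}
On inserted edges $|\xi_{ij}|\leq 1$, with $\xi_{ij}=1$ whenever $f_i>f_j$.
These conditions characterize the unique minimizer of $Q$ for the graph of inserted edges.

The \emph{active} edges form a forest of inserted edges.
Its components are the \emph{regions}, $f$ is constant on each of them, and $\mathcal{R}(k)$ is the region that contains $k$.
An inserted edge that is inactive has flow $\pm1$; for such an edge $\xi_{ji}$ is the sign $c_{i,j}$ of Kovac and Smith.
The flows on active edges are then determined by (\ref{eq:flow}).

At the start $f=y$ and no edge is inserted.
An \emph{iteration} inserts an edge $(k,l)$ with $f_k<f_l$.
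It raises $\xi_{lk}$ from zero while the other inactive flows are held fixed, so that $\mathcal{R}(k)$ rises and $\mathcal{R}(l)$ falls.
There are four kinds of event.
\begin{description}
\item[No change.] The flow $\xi_{lk}$ reaches 1, and the iteration ends.
\item[Merging.] The values $f_k$ and $f_l$ meet. The edge $(k,l)$ becomes active, and the iteration ends.
\item[Splitting.] The flow on an active edge of $\mathcal{R}(k)$, measured away from $k$, reaches 1. That edge becomes inactive.
\item[Amalgamation.] Some inactive edge $(i,K)$ is \emph{eligible}, meaning that $i\in\mathcal{R}(k)$, $K\notin\mathcal{R}(k)\cup\mathcal{R}(l)$, $f_K=f_k$ and $\xi_{Ki}=1$. One eligible edge becomes active.
\end{description}
The last two events also apply to $\mathcal{R}(l)$, with all flows reversed.
Each event is one \emph{step}.
An \emph{execution} is a run of the algorithm with any choices of eligible edges.
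An edge whose ends have equal values is passed over until they differ, and no edge is inserted twice.

\subsection{Plays on a network}
We need a weighted form of the game.
A \emph{network} is a connected simple graph with a root $o$.
Every other vertex $v$ has a positive integer weight $w_v$, and a \emph{demand} $d_v(t)=d_v(0)+w_vt$ at time $t$.
For a nonempty set $S$ of these vertices we write $w_S$ and $d_S$ for the sums, and $\tau(S)$ for the zero of $d_S$.
The weight of the network is the sum of all the $w_v$.

Each edge of a spanning tree cuts off a \emph{branch} $S$ from the root, and carries the flow $d_S(t)$ into $S$.
Other edges carry no flow.
A \emph{move} at time $t$ deletes a tree edge whose flow is zero, and adds any edge that reconnects the tree.
It is \emph{trivial} if it adds the same edge.
A move does not alter the flows, which are therefore continuous in $t$.
A \emph{play} is a sequence of moves at strictly increasing times, and its \emph{length} is the number of moves.

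A move with branch $S$ occurs at time $\tau(S)$.
Hence a play remains a play after a small perturbation of the $d_v(0)$.
We can also \emph{compress} a play: shift time so that every $d_v(0)$ is negative, and multiply these numbers by a small positive constant.
The flows at time 0 are then arbitrarily small, and all moves occur arbitrarily soon after time 0.

\section{Computational Complexity}
For even $\eta$, the \emph{seam} of an image is the set of edges between rows $\eta/2$ and $\eta/2+1$.
The dyadic order of Kovac and Smith inserts the seam last.
Below, $c$ and $C$ are positive absolute constants and $n$ is sufficiently large.

\begin{theorem}
\label{theorem:lower}
Fix any order of the edges of an $\eta\times\eta$ image in which the seam comes last, and let $n=\eta^2$.
There is a nonempty open set of images such that, for every generic image in it, some execution takes at least $n^{c\log n/\log\log n}$ steps in its final iteration.
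\end{theorem}

Only the constant in the exponent can be improved.

\begin{theorem}
\label{theorem:upper}
For generic data and any order of insertion, every execution takes at most $n^{C\log n/\log\log n}$ steps on a planar graph, and at most $n^{C\log n}$ steps on an arbitrary graph.
\end{theorem}

The choices in Theorem~\ref{theorem:lower} are made by an adversary, and we do not claim that any particular program makes them.
No such bound can hold for all choices, as we now explain.
Draw an arc $i\to j$ for each inserted edge that is active or has $\xi_{ji}=1$, so that active edges give arcs in both directions.
Let the \emph{label} $D(v)$ be the length of a shortest directed path from $k$ to $v$.
The \emph{nearest-edge rule} takes an eligible edge $(i,K)$ with least $D(i)$, and treats $\mathcal{R}(l)$ symmetrically.
It needs one breadth-first search per step.

\begin{theorem}
\label{theorem:rule}
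For generic data on any graph, the nearest-edge rule takes $O(nm)$ steps per iteration, and hence $O(nm^2)$ steps in all.
\end{theorem}

The implementation of Kovac and Smith traverses the two moving regions at every step.
Our last result shows that no rule can reduce its cost below the order that they state.

\begin{theorem}
\label{theorem:all}
Let $\eta$ be a power of two and use the dyadic order, taking the seam from left to right.
There are generic images on which every execution has at least $cn^{3/2}$ steps with $|\mathcal{R}(k)|\geq n/8$.
\end{theorem}

The next section gives the constructions, and the Appendix contains the proofs.

\section{Examples}

\subsection{A planar network with a long play}
\label{section:ring}
A \emph{ring} is a planar network with a Hamiltonian cycle $o,v_1,\ldots,v_r$ and a root of degree two, together with a play.
We require the first tree of the play to be the cycle without $ov_1$, and the last to be the cycle without some edge.

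\begin{lemma}
\label{lemma:repeat}
Let $q\geq1$ be an integer.
If there is a ring of weight $W\geq3^q$ and length $p$, then there is a ring of weight between $W$ and $1000qW$ and length at least $2^qp$.
\end{lemma}

The obstacle to repeating a play is that all demands keep growing.
We cancel the growth by passing light vertices between neighbours on the cycle, in the pattern of a binary counter.

\subsubsection*{The graph}
Multiply the weights and demands of the given ring by $2q+1$, and compress its play.
Replace $o$ by two adjacent vertices $a=v_0$ and $b=v_{r+1}$, which inherit the edges to $v_1$ and $v_r$ respectively.
Let $x_i$ be the old flow from $v_i$ to $v_{i+1}$ at time 0.
Then $x_0=0$, and we may assume $|x_i|\leq1$.

For $0\leq i\leq r$, add a path of $2q$ \emph{tokens} of weight 1, each adjacent to both $v_i$ and $v_{i+1}$.
These tokens, with $v_i$ and $v_{i+1}$, form \emph{link} $i$.
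Lower the weight of each of $v_1,\ldots,v_r$ by $2q$.
The set $X$ consisting of $v_1,\ldots,v_r$ and all tokens has weight
\begin{displaymath}
U=(2q+1)W+2q, \qquad 3^{q+1}\leq U\leq 4qW .
\end{displaymath}
Give $a$ and $b$ weight $100U$ each.
Join a new root to $a$ and to $b$ by two \emph{feeding paths} of $2^{q+1}+3$ edges, whose inner vertices have weight 1.

We have only subdivided an edge and glued planar graphs along edges, so the new graph is planar.
It has a Hamiltonian cycle that follows the feeding paths and the paths of tokens.
Its weight is $201U+2^{q+2}+4\leq1000qW$.

\subsubsection*{The demands}
Name the tokens of each link $(j,\epsilon)$, where $0\leq j<q$ and $\epsilon\in\{0,1\}$.
For an integer $0\leq s<2^q$ with binary digits $s_j$, put
\begin{displaymath}
t_s=\sum_j s_j3^j, \qquad J_s=\{(j,s_j):0\leq j<q\}.
\end{displaymath}
For a set $J$ of tokens in link $i$, let $L(i,J)$ consist of $J$, the vertices $v_1,\ldots,v_i$ and all tokens of links $0,\ldots,i-1$.
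The weight $W_i\leq U$ of $L(i,J_s)$ does not depend on $s$.
Give token $(j,\epsilon)$ of link $i$ the demand
\begin{equation}
\label{eq:token}
(2U-\epsilon W_i)3^j+t .
\end{equation}
Then $d_{L(i,J_s)}(t_s)$ does not depend on $s$ either, because the growth $W_it_s$ is cancelled by the term $-W_i\sum_js_j3^j$.
Put $F_0=d_{L(0,J_s)}(t_s)$, and choose $d_{v_1}(0),\ldots,d_{v_r}(0)$ in turn so that
\begin{equation}
\label{eq:window}
F_0-d_{L(i,J_s)}(t_s)=x_i \quad\mbox{for all $i$ and $s$.}
\end{equation}
For $1\leq i\leq r$, the set $L(i,J_s)\setminus L(i-1,J_s)$ consists of $v_i$ and $2q$ tokens.
At time $t_s+t$ it has exactly the demand that the old $v_i$ had at time $t$.
So the old game reappears at each of the $2^q$ times $t_s$.
The remaining demands are chosen in the Appendix, where they are used to move the tokens.

\subsection{An image with a long iteration}
\label{section:image}
Take a ring of weight $W$, and replace every edge by two opposite arcs.
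Call the arcs of the path $v_1\to\cdots\to v_r\to o$ the \emph{tree arcs}.

\subsubsection*{The drawing}
Draw $v_1,\ldots,v_r,o$ from left to right as consecutive segments of a horizontal line above the seam.
Every other arc has two ends, which we draw as stubs above or below the segments, in the order given by a plane embedding.
Lower stubs run straight down across the seam.
Upper stubs pass around the left end of the line, in nested fashion, and then run down across the seam.
The stubs meet the seam in their order around the path.
By planarity the pairs are nested like brackets, so we can join them below the seam by disjoint U-shaped curves.
Each arc that is not a tree arc is now a \emph{corridor}, which crosses the seam twice.
Finally add a stub at the right end of the root's segment, which runs down and stops just above the seam.

This drawing fits on the lines of a grid of side $O(r)$.
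Magnify it by a large integer $M$, and call the pixels on its curves \emph{live}.
There are at most $AM$ of them, for an integer $A=O(r^2)$, and they are adjacent only along the curves.
Place the drawing so that the extra stub ends at the upper pixel $k$ of the last seam edge $(k,l)$, reflecting it if there is more room on the right.

We assign to every arc one edge of the image, called its \emph{contact} and directed in the same way.
For a tree arc it is the edge between the two segments.
For a corridor, take the later of its two seam edges in the order of insertion.
The lower pixel of that edge is the \emph{gate}, and the contact joins the gate to the pixel below it.
Deleting the contacts divides the live pixels into trees $\mathcal{P}_v$, one for each vertex $v$.

Put $N=AM$.
For each $v\neq o$, attach a dead-end path of live pixels to its segment, so that $|\mathcal{P}_v|=Nw_v$.
An empty square of the magnified grid holds an induced zigzag path with order $M^2$ pixels, so $M=O(AW)$ gives enough room.
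The whole drawing has side $O(W^4)$.

\subsubsection*{The data}
The other pixels form the \emph{background}.
They take the values $\pm100$ in a chessboard pattern, with $y_l=100$.
Live pixels will have $|y_j|\leq5$.

Define a reference flow $\xi^0$ as follows.
On an edge outside the seam that meets the background, it is 1 from the larger observation to the smaller.
On a contact it is 1 against the direction of the arc.
Elsewhere it is zero.
For live pixels put
\begin{equation}
\label{eq:data}
y_j=g_j-\sum_i\xi^0_{ij}, \quad\mbox{so that}\quad f_j=g_j+\sum_i(\xi_{ij}-\xi^0_{ij}).
\end{equation}
One pixel in the segment of each $v\neq o$ has $g_j=-Nd_v(0)$, and one pixel in the segment of $o$ has minus the sum of these values.
A gate has $g_j=\gamma$ if it is the head of its contact, and $g_j=-\gamma$ if it is the tail.
Elsewhere $g_j=0$.

We first compress the play, so that all $d_v(0)$ are negative and $\sum_j|g_j|<1/(10n)$ when $\gamma=0$.
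We then take $\gamma>0$ sufficiently small.
The open set in Theorem~\ref{theorem:lower} is a neighbourhood of this image whose radius is sufficiently small compared with $\gamma$.

\subsection{An image with no choices}
\label{section:comb}
For Theorem~\ref{theorem:all} the live pixels form a tree in the upper half of the image.
It consists of the top row, the columns $4j+1$, which we call \emph{teeth}, and the pixels of the columns $4j+2$ in rows $4,6,\ldots,\eta/2$.
Of these last pixels, those in row $\eta/2$ are \emph{feet} and the others are \emph{leaves}.
The contacts are the edges from teeth to leaves.

The background is a chessboard as before, with $100$ below every tooth and hence $-100$ below every foot.
We use (\ref{eq:data}), with $g_j=-1/2$ at the bottom of each tooth, $g_j=1/2$ at each foot, $g_j=1/(2n)$ at each leaf and $g_j=0$ elsewhere.
We then make a sufficiently small generic perturbation.

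\appendix
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}
\section{Appendix: Proofs}

\subsection{Proof of Lemma~\ref{lemma:repeat}}
We use the network of Subsection~\ref{section:ring}.
Put $t_{-1}=-3^q$ and $t_{2^q}=2\cdot3^q$, and call the intervals $[t_s,t_{s+1}]$ \emph{gaps}.
In every gap $|t|<U$, so the demand (\ref{eq:token}) lies strictly between $0$ and $3U3^j$.

In the first and last gaps, call every set $J$ of tokens of a link \emph{relevant}.
In the other gaps, $J$ is relevant if it contains $J_s\cap J_{s+1}$ and is contained in $J_s$ or in $J_{s+1}$.
Throughout a gap of length $G$, every relevant set satisfies
\begin{equation}
\label{eq:offset}
|F_0-d_{L(i,J)}(t)|\leq 11UG .
\end{equation}
To see this, compare with (\ref{eq:window}) at an end of the gap.
We have $|x_i|\leq1\leq UG$, and the passage of time contributes at most $UG$.
If $j$ is the highest digit in which $s$ and $s+1$ differ, then $G=(3^j+1)/2$, and the omitted tokens contribute at most $3U(1+3+\cdots+3^j)\leq9UG$.
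In the first and last gaps $G\geq3^q$, and all the tokens of a link together contribute at most $3UG$.

\subsubsection{Driving the flow back and forth}
Every tree that we use consists of a spanning tree of $X\cup\{a,b\}$, and the feeding paths with one edge $e$ missing.
Let $F(t)$ be the total flow from $a$ to $X\cup\{b\}$.
Let $Y_e$ be the part of the feeding path beyond $e$, including its end $a$ or $b$.
Then $F=F_e$, where
\begin{displaymath}
F_e=-d_{Y_e} \mbox{ if $e$ is on the path to $a$,} \qquad F_e=d_X+d_{Y_e} \mbox{ otherwise.}
\end{displaymath}
The slope of $F_e$ is at most $-100U$ in the first case and at least $100U$ in the second.
The sets $Y_e$ on each path are nested, so we can give the $F_e$ any intercepts by choosing the remaining demands.

Take distinct edges $e_0,e_1,\ldots,e_{4(2^q+1)}$, alternately on the paths to $a$ and to $b$, with $e_0$ incident to the root.
Choose the intercepts so that $F_{e_0},F_{e_1},\ldots$ are the successive pieces of a continuous zigzag $F$, for which $F-F_0$ passes through the values
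\begin{displaymath}
0,\ -h,\ h,\ -h,\ h,\ 0
\end{displaymath}
in each gap.
The last piece continues into the next gap.
The time required is proportional to $h$ and is at most $8h/(100U)$.
We choose $h$ separately in each gap to make this time equal to $G$, and so
\begin{equation}
\label{eq:amplitude}
h>12UG .
\end{equation}
While $e_\nu$ is missing, the flow on $e_{\nu+1}$ is $\pm(F_{e_\nu}-F_{e_{\nu+1}})$.
This vanishes at the turning point, where we may therefore replace $e_{\nu+1}$ by $e_\nu$.
Thus the zigzag is produced by legal moves.

Each gap contains three full \emph{strokes} between $-h$ and $h$: a rise, a fall and a second rise.
The turning times depend only on the weights.
We may therefore assume that the compressed old play is over in less time than the initial descent of any gap.

\subsubsection{Moving the tokens}
A link is in \emph{state} $J$ if its tree edges are $v_iv_{i+1}$, the edges from $v_i$ to the tokens in $J$, and the edges from $v_{i+1}$ to the other tokens.
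It is in the \emph{path state} if its tree edges are those of the Hamiltonian cycle.

Suppose that the tree on $X\cup\{a,b\}$ is a union of spanning trees of the links.
A tree edge that separates $\{v_i\}\cup J$ from the rest of link $i$ carries the flow
\begin{displaymath}
\phi_J=F-d_{L(i,J)} .
\end{displaymath}
This is strictly monotone during a stroke.
If $J$ is relevant then it vanishes exactly once inside the stroke, by (\ref{eq:offset}) and (\ref{eq:amplitude}).
Tokens have positive demand, so $\phi_{J}<\phi_{J'}$ when $J'\subsetneq J$.
Hence $\phi_J$ vanishes before $\phi_{J'}$ during a fall, and after it during a rise.
This allows two operations, provided that the sets involved are relevant.

First, a fall can take state $J$ to any state $J'\subsetneq J$.
When $\phi_J$ vanishes, replace $v_iv_{i+1}$ by $uv_{i+1}$ for some $u\in J\setminus J'$.
The edge $v_iu$ now carries $\phi_{J\setminus\{u\}}$.
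When this vanishes, replace $v_iu$ by the edge from $v_{i+1}$ to the next token of $J\setminus J'$, and continue.
When no such token remains, use $v_iv_{i+1}$ instead.

Second, a fall can take the path state to state $\emptyset$.
Write the path as $v_i=u_0,u_1,\ldots,u_{2q},v_{i+1}$.
For $j=2q-1,\ldots,0$, replace $u_ju_{j+1}$ by $u_jv_{i+1}$ when its flow $\phi_{\{u_1,\ldots,u_j\}}$ vanishes.

During a rise, either operation can be performed in reverse.

\subsubsection{Repeating the old play}
Start with $e_0$ missing and all links in the path state.
In the first gap, use the fall to reach state $\emptyset$ and the second rise to reach state $J_0$.

Suppose that all links are in state $J_s$ at time $t_s$.
By (\ref{eq:window}) the edge $av_1$ carries the flow $x_0=0$, and we replace it by $ab$.
Regard $a$, $b$ and the feeding paths as the root, and each token as part of the vertex from which it hangs.
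We then have the first tree of the old play, with the old demands delayed by $t_s$.
Make all $p$ moves of the old play.
Afterwards the links are in state $J_s$, except that one edge $v_iv_{i+1}$ is missing.

While $ab$ is in the tree, the flow from $a$ into $X$ is the demand of a subset of $X$, so it changes at a rate of at most $U$.
The flow on $ab$ thus stays within $UG$ of $F-F_0$.
It therefore vanishes during the first rise, and we then replace $ab$ by the missing edge $v_iv_{i+1}$.
Use the fall to reach state $J_s\cap J_{s+1}$, and the second rise to reach state $J_{s+1}$.
In the last gap, use them to reach state $\emptyset$ and then the path state.

We have made at least $2^qp$ moves, and the first and last trees have the required form.
Two moves can be simultaneous only if they move tokens of different links during one stroke.
Their branches are then distinct, and neither branch depends on the state of the other link.
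So they can be made in either order.
A small generic perturbation of the demands separates their times and preserves all strict inequalities, which gives a play.

\subsection{Proof of Theorem~\ref{theorem:lower}}
A triangle of weight $3^q$, with one trivial move, is a ring.
Apply Lemma~\ref{lemma:repeat} to it $\lfloor q/\log_2q\rfloor$ times.
We obtain a ring of weight $W=2^{O(q)}$ and length at least $2^{q\lfloor q/\log_2q\rfloor}$.
Let $q$ be the integer part of a small multiple of $\log n$.
Then the drawing of Subsection~\ref{section:image} fits in the image, and the length is at least $n^{c\log n/\log\log n}$.
We show that an execution can follow this play.

We always have $|f_j-y_j|\leq4$, so a background pixel never has the same value as a neighbour.
Each edge that meets the background is therefore inserted at its turn and stays inactive.
Outside the seam its flow is $\xi^0$.

\emph{Before the seam.}
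Without the seam the live pixels form a forest, so each live edge joins two different regions at its turn.
Between iterations, the value of a region $S$ is $(\sum_{j\in S}y_j+z)/|S|$ for an integer $z$.
For generic data different regions thus have different values, and no edge is passed over.

When only the seam remains, $f$ is the unique minimizer for the inserted edges, and it determines the flows on the forest.
We can read both from (\ref{eq:data}).
Apart from the perturbation, each gate has value $\pm\gamma$ and all other live pixels have value 0.
Indeed the sign of each gate agrees with the flow $\xi^0$ on its contact.
On the contact of the tree arc leaving $v_i$, the excess $\xi-\xi^0$ is $-N(d_{v_1}(0)+\cdots+d_{v_i}(0))$, which is small and positive.
The remaining live edges have small flow.
So the optimality conditions hold, and all live edges other than the contacts of corridors have $|\xi|<1$ and must be active.
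The live regions are therefore the gates, the remaining lower parts of the corridors, and one \emph{main region} above the seam.

\emph{Along the seam.}
The first seam edge of a corridor merges its lower part with the main region, and the second merges its gate with the main region.
We check that no other event intervenes.
The flows on active edges change by $O(n\gamma)$, so there is no splitting.
The values of the main region and the lower parts stay within $\gamma/2$ of zero, since the main region has many more pixels than there are gates.
So they do not meet a waiting gate.
When a gate is merged, its contact joins the two moving regions, so it is not eligible and stays inactive.

Before the final iteration, then, the live pixels form one region.
Its active edges are those of the trees $\mathcal{P}_v$ and the contacts of the tree arcs.

\emph{The final iteration.}
The value $t=f_k$ rises from $O(\gamma)$, which is below every $\tau(S)$.
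By (\ref{eq:data}), for $v\neq o$ the net inflow of $\xi-\xi^0$ to $\mathcal{P}_v$ is
\begin{displaymath}
Nw_vt-\sum_{j\in\mathcal{P}_v}g_j .
\end{displaymath}
This is $Nd_v(t)$ after a small perturbation of $d_v(0)$, which preserves the play.
By genericity no two sets have the same $\tau$.
Extend the play by a trivial move at every other time when the flow on a tree edge vanishes.

All moves occur while $t\leq\sum_j|g_j|$.
Until then $|\xi-\xi^0|<1/4$ on all live edges and on $(k,l)$.
So the iteration does not end, and an edge can split only if it is a contact whose excess falls to zero.

We maintain the following correspondence.
For each edge of the current tree, the active contact is that of the arc pointing along the network flow, and its excess is $N$ times the size of that flow.
This holds at the start.
Just before a move with branch $S$ we have $d_S<0$, so the active contact points out of $S$.
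At time $\tau(S)$ its excess vanishes, the flow $\xi$ into $S$ reaches 1, and $S$ is split off.
The contact of every arc that points into $S$ is now eligible.
We choose the one that belongs to the edge added by the move.
This restores the correspondence, and each move has cost two steps.

\subsection{Proof of Theorem~\ref{theorem:upper}}

\subsubsection{Reduction to plays}
\label{section:reduction}
Consider the events on the side of $\mathcal{R}(k)$ in one iteration, and use $t=f_k$ as time.
The other side is symmetric.
If a set $S$ is split off or amalgamated at time $t$, then $|S|t-\sum_{j\in S}y_j$ is an integer.
For generic data $t$ therefore determines $S$.
A set that has just been amalgamated receives flow $-1$ along its new edge, so it is not split off at the same time.
Hence at any one time there is at most a splitting, an amalgamation, or an \emph{exchange}, in which a set is split off and amalgamated again.

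A set that is split off without an exchange is left below both moving regions, and does not return.
So there are at most $2n$ events outside exchanges, and between them the vertex set of $\mathcal{R}(k)$ is fixed.

The flow into a branch $S$ changes at rate $|S|$, while $\xi_{lk}$ increases at rate $|\mathcal{R}(k)|$ and remains in $[0,1]$.
Thus the flow on an edge changes by at most 1 in the iteration, and attains at most one of the values $\pm1$.
Subtract that value, if there is one, from the flow.
The result vanishes on inactive edges inside $\mathcal{R}(k)$, and its net inflow to each vertex of $\mathcal{R}(k)\setminus\{k\}$ is $t$ plus a constant.
So consecutive exchanges form a play on $\mathcal{R}(k)$, with root $k$ and unit weights.
There are at most $m$ iterations, and it remains to bound the length of a play.

\subsubsection{Short intervals}
Fix $n$.
Let $P(r)$ be the greatest length of a play on a planar network of weight at most $n$, with at most $r\leq n$ vertices besides the root.
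Then $P(r)\leq2^r$, and $P(r)=0$ for $r<1$.

Put $\kappa=\lceil\sqrt{\log n}\,\rceil$.
Call a set of non-root vertices \emph{small} if it is connected and has at most $\kappa$ vertices, all of degree at most $\kappa$.
A small set is the set of vertices of a walk with fewer than $2\kappa$ edges, so there are at most $n\kappa^{2\kappa}<n^2$ of them.
Let $Z$ consist of 0 and the times $\tau(S)$ of small sets, and let $\rho(t)$ be the distance from $t$ to $Z$.

Suppose that $\rho=\rho(t)>0$.
We claim that at most $P(7r/\kappa)$ moves occur in
\begin{equation}
\label{eq:interval}
[\,t,\ t+\rho/(2n^2)\,].
\end{equation}
Flows change at a rate of at most $n$.
So the edges whose flow exceeds $\rho/(2n)$ in absolute value at time $t$ remain in the tree throughout (\ref{eq:interval}).
Contract these edges, adding weights and demands, and discard loops and duplicate edges.
The moves in (\ref{eq:interval}) form a play on the resulting planar network.

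Let $S$ be the set of old vertices that make up one of its non-root vertices.
At most $n$ tree edges leave $S$, and at time $t$ each has absolute flow at most $\rho/(2n)$.
Hence
\begin{displaymath}
|t-\tau(S)|\leq|d_S(t)|\leq\rho/2 ,
\end{displaymath}
and $S$ is not small.
At most $r/\kappa$ of these sets have more than $\kappa$ vertices.
By planarity the degrees sum to at most $6r$, so at most $6r/\kappa$ of the sets contain a vertex of degree above $\kappa$.
This proves the claim.

\subsubsection{Counting the intervals}
Fix $z\in Z$.
The nonzero numbers $|d_S(z)|$, over all sets $S$, can be covered by $n$ intervals of the form $[\alpha,(n+1)!\,\alpha]$.
Otherwise we could choose $n+1$ sets whose nonzero values $|d_S(z)|$ increase each time by a factor of more than $(n+1)!$.
By Cramer's rule their indicator vectors satisfy a nontrivial linear relation with integer coefficients of size at most $n!$.
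The numbers $d_S(z)$ satisfy the same relation.
This is impossible, since its last nonzero term outweighs all the others together.

Now $|\tau(S)-z|=|d_S(z)|/w_S$ and $1\leq w_S\leq n$.
So among the move times $t\notin Z$ whose nearest point of $Z$ is $z$, the values $\rho(t)$ occupy $O(n^2\log n)$ ranges $[2^\nu,2^{\nu+1})$.
The times for one range lie in an interval of length $2^{\nu+2}$, and can be covered greedily by $O(n^2)$ intervals of the form (\ref{eq:interval}).
Since $|Z|\leq n^2$, all but $n^2$ moves are covered by $O(n^6\log n)$ such intervals.
Therefore
\begin{displaymath}
1+P(r)\leq n^7\left(1+P(7r/\kappa)\right).
\end{displaymath}
Applying this $O(\log n/\log\log n)$ times proves the planar bound.

For arbitrary graphs, let the small sets be the single vertices.
Every non-root vertex of the contracted network then contains at least two old vertices.
The same recurrence holds with $r/2$ in place of $7r/\kappa$, and gives $n^{O(\log n)}$.

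\subsection{Proof of Theorem~\ref{theorem:rule}}
We again consider $\mathcal{R}(k)$, and use the facts in Subsection~\ref{section:reduction}.
No arc leads to a lower value of $f$.
So a directed path from $k$ to a vertex of value $f_k$ stays at that value, and it can leave $\mathcal{R}(k)$ only by an eligible edge.
Consequently, when the rule attaches a set $S$ by $(i,K)$, we have
\begin{equation}
\label{eq:label}
D(v)\geq D(K)=D(i)+1 \quad\mbox{for all } v\in S .
\end{equation}
The new arc $K\to i$ shortens no path, and a splitting only deletes an arc.
So the label of a vertex does not decrease while its value is $f_k$.

Suppose that $e=(i,K)$ becomes active when $D(i)=\delta$, and call a vertex \emph{near} if its label is at most $\delta$.
We claim that the branch of $e$ contains no near vertex for as long as $e$ is an active edge of $\mathcal{R}(k)$, where we count an exchange as a single operation.
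By (\ref{eq:label}) this holds at first, and it is preserved when a new region is attached.
It is also preserved when a set is lost.

Consider an exchange, at an edge other than $e$, that reattaches $S'$ by $(i',K')$.
If $S'$ has no near vertex, then the tree paths from $k$ to near vertices do not change, and they still avoid $e$.
Otherwise $i'$ and $K'$ are both near, by (\ref{eq:label}).
The cycle that $(i',K')$ forms with the old tree then avoids $e$ and its branch, so that branch does not change.
This proves the claim.

The flow $\xi_{Ki}$ cannot reach $-1$ in this iteration.
So $e$ can split only when $i$ is in its branch, and then $D(i)>\delta$.
Any later activation of $e$ is again from $i$.
Labels in $\mathcal{R}(k)$ are less than $n$, so $e$ is activated at most $n$ times.
The two sides together have at most $2nm$ amalgamations, and hence at most $2nm+n$ splittings.

\subsection{Proof of Theorem~\ref{theorem:all}}
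Use the image of Subsection~\ref{section:comb}.
As in the proof of Theorem~\ref{theorem:lower}, no edge is passed over, and between iterations the optimality conditions determine the values and flows.

The seam edge below a tooth supplies one unit of flow, and the next seam edge removes one unit from its foot.
In (\ref{eq:data}) the effect is to interchange the values $g_j=\mp1/2$ of these two pixels.
So, apart from the perturbation, the following holds just before the seam edge of each tooth is inserted.
Every leaf is a region of value $1/(2n)$.
The other live pixels form one region of value 0, with at least $n/8$ pixels.
Its edges carry no flow, except for flows of $\pm1/2$ to the feet.

This region now rises as it receives one unit of flow.
Each of its pixels keeps a share of that unit, and a foot keeps $O(1/n)$, so no edge splits.
By the end of the iteration it has risen by at least $1/n$, and so it has amalgamated every leaf in a separate step.
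There are $\eta/4$ teeth and $(\eta/4)(\eta/4-2)$ leaves, which gives at least $cn^{3/2}$ such steps.

\section*{References}
\begin{description}
\item Carstensen, P. J. (1983), \emph{The Complexity of Some Problems in Parametric Linear and Combinatorial Programming}, PhD thesis, University of Michigan.
\item Chambolle, A., and Darbon, J. (2009), ``On Total Variation Minimization and Surface Evolution Using Parametric Maximum Flows,'' \emph{International Journal of Computer Vision}, \textbf{84}, 288--307.
\item Disser, Y., and Skutella, M. (2013), ``The Simplex Algorithm is NP-mighty,'' arXiv:1311.5935.
\item Gajjar, K., and Radhakrishnan, J. (2019), ``Parametric Shortest Paths in Planar Graphs,'' in \emph{Proceedings of the 60th IEEE Symposium on Foundations of Computer Science}.
\item Goldfarb, D., and Hao, J. (1990), ``A Primal Simplex Algorithm That Solves the Maximum Flow Problem in at Most $nm$ Pivots and $O(n^2m)$ Time,'' \emph{Mathematical Programming}, \textbf{47}, 353--365.
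\item Gusfield, D. (1980), \emph{Sensitivity Analysis for Combinatorial Optimization}, PhD thesis, University of California, Berkeley.
\item Hochbaum, D. S. (2001), ``An Efficient Algorithm for Image Segmentation, Markov Random Fields and Related Problems,'' \emph{Journal of the ACM}, \textbf{48}, 686--701.
\item Kovac, A., and Smith, A. D. A. C. (2009), ``Regression on a Graph,'' arXiv:0911.1928. We refer to this version. A later version is ``Nonparametric Regression on a Graph,'' \emph{Journal of Computational and Graphical Statistics}, \textbf{20} (2011), 432--447.
\item Mairal, J., and Yu, B. (2012), ``Complexity Analysis of the Lasso Regularization Path,'' in \emph{Proceedings of the 29th International Conference on Machine Learning}.
\item Orlin, J. B. (1993), ``A Faster Strongly Polynomial Minimum Cost Flow Algorithm,'' \emph{Operations Research}, \textbf{41}, 338--350.
\item Radzik, T. (1998), ``Fractional Combinatorial Optimization,'' in \emph{Handbook of Combinatorial Optimization} (Vol.\ 1), eds.\ D.-Z. Du and P. M. Pardalos, Boston: Kluwer, pp.\ 429--478.
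\item Zadeh, N. (1973), ``A Bad Network Problem for the Simplex Method and Other Minimum Cost Flow Algorithms,'' \emph{Mathematical Programming}, \textbf{5}, 255--266.
\end{description}

\end{document}
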